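# Isotonic Regression with Many Ranked Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression on $d$ predictors whose effects are nonnegative and ranked, so that the regression function preserves unordered weak majorization. We ask how fast $d$ may grow with the sample size $n$. For i.i.d. log-concave predictors we determine the worst case risk of the least squares estimator (LSE), up to universal constants, for all $n,d\ge3$. The LSE is consistent if and only if $\log d=o(\sqrt{\log n})$, whereas under coordinate-wise monotonicity it already fails at $d\asymp\log n$. For $d\ge\log n$, its risk at a constant function is of the order of the square of its worst case risk. For $\log n\le d\le n$, the minimax risk is of order $\log(ed/\log n)/(\log n)^{3/2}$. In this range the LSE therefore loses a factor of exact order $\log n$ whenever it is consistent.

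## 1. Introduction

Suppose that we observe
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $x_1,\dots,x_n$ are independent copies of a random vector $X=(X_1,\dots,X_d)$. The errors are i.i.d. $N(0,1)$ and independent of the design, and $f$ is known to preserve a partial order $\precsim$ on $\mathbb R^d$. With $Y:=(y_i)_{i\le n}$, the LSE of $\theta^*:=(f(x_i))_{i\le n}$ is
$$\hat\theta:=\operatorname{argmin}\{\|Y-\theta\|^2:\ \theta_i\le\theta_j\text{ whenever }x_i\precsim x_j\}.$$
Two orders are relevant here.

**Example 1.1** (Coordinate-wise order). If the predictors are independent and continuous, two design points are comparable with probability $2^{1-d}$. When $2^d/n\to\infty$, most design points are comparable to no other, and the LSE returns the raw responses there.

**Example 1.2** (Unordered weak majorization). Let $S_t(u):=u_1+\dots+u_t$, and write $u\precsim v$ if $S_t(u)\le S_t(v)$ for every $t\le d$. Guntuboyina and Sen [8, Section 6] proposed regression under this order and left the behavior of the LSE open. They showed that a continuously differentiable $f$ preserves the order exactly when
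$$\partial_1f\ge\partial_2f\ge\dots\ge\partial_df\ge0.\tag{1}$$
This is natural when, for instance, the predictors are successive lags of one input.

From now on $\precsim$ is the order of Example 1.2. The map $u\mapsto(S_t(u))_{t\le d}$ turns it into the coordinate-wise order, so the two examples look alike for fixed $d$. For large $d$ they differ greatly. With i.i.d. continuous predictors, Sparre Andersen's theorem [19] shows that two design points are comparable with probability $2\binom{2d}{d}4^{-d}\asymp d^{-1/2}$. This prompts our question: *how many predictors can be handled once their effects are ranked?* Note that (1) involves neither sparsity nor decay of the effects.

Counting comparable pairs suggests that the LSE might tolerate polynomially many predictors. We show that its limit is $d=\exp\{o(\sqrt{\log n})\}$, although another estimator does tolerate polynomially many. The following orders of magnitude are special cases of our results.

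| $d$ | LSE, worst case | LSE, constant $f$ | minimax risk |
|---|---|---|---|
| $\log n$ | $(\log n)^{-1/2}$ | $(\log n)^{-1}$ | $(\log n)^{-3/2}$ |
| $\exp\sqrt{\log n}$ | $1$ | $1$ | $(\log n)^{-1}$ |
| $n$ | $1$ | $1$ | $(\log n)^{-1/2}$ |

Throughout, $n\ge3$ and $X_1,\dots,X_d$ are i.i.d. with a log-concave density $p$. This includes Gaussian designs and the uniform design on a cube. A common increasing affine transformation preserves the order, so we take $p$ to have mean zero and variance one. The law of $X$ is $P$, and $\mathcal F_d$ is the class of order preserving Borel functions $\mathbb R^d\to[0,1]$. The risk of an estimator $\tilde\theta$ is
$$R(\tilde\theta,f):=\frac1n\mathbb E\|\tilde\theta-\theta^*\|^2,$$
where the expectation is over both design and errors. The positive constants $c,C$, and those implicit in $\asymp$, are universal. In particular, they do not depend on $d$ or $p$.

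Section 2 treats the LSE and Section 3 the minimax risk. Section 4 lists open problems, and the proofs are in Appendix A.

### 1.1. Related work

The closest results concern the coordinate-wise order with $d$ fixed. Han, Wang, Chatterjee and Samworth [11] proved that the LSE has worst case rate $n^{-1/d}$ and rate $n^{-2/d}$ at constant functions, up to logarithmic factors. Han [10] reduced the logarithmic factors in the worst case bound. These random design bounds have constants depending on $d$. Gamarnik and Gaudio [7] allow $d$ to grow but assume sparsity, while Biau [1] controls total influence on $\{0,1\}^d$. Without such assumptions, learning a coordinate-wise monotone function to a small fixed accuracy takes $\exp\{\tilde\Theta(\sqrt d)\}$ observations [2, 4, 14].

Constraints such as (1) are used in machine learning under the name of dominance [9]. Order preserving functions $\{0,1\}^d\to\{0,1\}$ are known as regular Boolean functions; see [18] for their Fourier entropy and [20] for the antichains of the underlying order. We know of no published risk bounds under unordered weak majorization.

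## 2. Risk bounds for the LSE

Our rates are expressed through
$$k:=\min\{d,\lceil\log n\rceil\},\qquad L:=\log\frac{ed}{k},\qquad \rho:=\min\Big\{1,\ \frac{L}{\sqrt k}\,n^{-1/k}\Big\}.$$
Thus
$$\rho\asymp\begin{cases}d^{-1/2}n^{-1/d},& d\le\log n,\\[2pt] \min\{1,\ \log(ed/\log n)/\sqrt{\log n}\},& d\ge\log n.\end{cases}$$

### 2.1. Worst case risk bound

Let $w$ be the largest number of pairwise incomparable design points. Equivalently, $w$ is the size of the largest family, among $n$ independent random walks of length $d$, in which every two walks cross.

**Theorem 2.1.** *For all $n,d\ge3$,*
$$\sup_{f\in\mathcal F_d}R(\hat\theta,f)\asymp\frac{\mathbb Ew}{n}\asymp\rho.$$

Let us explain the rate when $d\ge\log n$. The sample can fill about $e^{k}$ cells in the space of paths. With that many cells, a path can be located to within about $\sqrt{tL/k}$ at time $t$. Raising a path by this amount requires a shift of $X$ of Euclidean length about $L/\sqrt k$. By Lemma A.2 below, this length bounds the probability of the cells cut by the boundary of any upper set. The LSE can fit noise on these cells.

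**Remark 2.1.** The exponent $1/d$ for fixed $d$ is familiar from [10, 11], and from Brightwell's work [3] on the width of random coordinate-wise orders. The use of antichains and chain decompositions to study the LSE also appears in [11]. The content of Theorem 2.1 is the joint dependence on $n$ and $d$.

### 2.2. Adaptive risk bound

The LSE does better when $f$ is constant.

**Theorem 2.2.** *Let $f$ be constant. Then $R(\hat\theta,f)\ge c\rho^2$ for every $d$. If $d\ge\log n$, then $R(\hat\theta,f)\asymp\rho^2$.*

This adaptation does not increase the number of admissible predictors. Indeed, $\rho\le C/\sqrt{\log n}$ for $d\le\log n$, and $L=\log d-\log\log n+O(1)$ otherwise. The two theorems therefore give the following.

**Corollary 2.3.** *For any sequence $d=d_n\ge3$, the following are equivalent as $n\to\infty$:*

1. $\sup_{f\in\mathcal F_d}R(\hat\theta,f)\to0$;
2. $R(\hat\theta,0)\to0$;
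3. $\log d=o(\sqrt{\log n})$.

## 3. Minimax risk

We next ask whether other estimators face the same threshold. Estimators in this section may depend on $p$.

**Theorem 3.1.** *If $\log n\le d\le n$, then*
$$\inf_{\tilde\theta}\sup_{f\in\mathcal F_d}R(\tilde\theta,f)\asymp\frac{\log(ed/\log n)}{(\log n)^{3/2}}.$$
*The upper bound holds for all $d\ge\log n$.*

The upper bound is attained by linear least squares on at most $\sqrt n$ explicit basis functions. For $\log n\le d\le\exp\sqrt{\log n}$, the worst case risk of the LSE exceeds the minimax risk by a factor of order $\log n$. Throughout $\log n\le d\le n$, even the risk of the LSE at the zero function exceeds the minimax risk by a factor of at least $c\sqrt{\log n}$.

**Remark 3.1.** It matters that $f$ is fixed before the design is drawn. Arbitrary values in $[0,1]$ on an antichain extend to a member of $\mathcal F_d$. Hence the minimax risk conditional on the design is at least $cw/n$, whose mean has order $\rho$. A fixed function cannot exploit the random antichain in this way, but the LSE still fits the noise on it.

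**Remark 3.2.** Our basis is built from the dyadic conditional quantile transformation of Komlós, Major and Tusnády [13]. Log-concavity makes this transformation monotone, as in Efron [6]. Passing from influence bounds to a truncated orthogonal expansion is the method of Bshouty and Tamon [4]. The additional ingredient is (8) below: ranking makes the total influence decay geometrically with depth in the dyadic tree.

## 4. Some open problems

**Other ranges of $d$.** Our minimax bounds do not match for $d\ll\log n$, or when $d$ grows faster than every power of $n$. Theorem 2.1 excludes $d=2$, and we have not proved the upper bound of Theorem 2.2 for $d<\log n$.

**Unknown or dependent designs.** The estimator of Theorem 3.1 uses $p$, whereas the LSE does not. It would be useful to attain the minimax rate without this knowledge. For lagged predictors, one would also like to replace independence by stationarity and mixing.

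## Appendix A. Proofs

### A.1. Auxiliary lemmas

We use three standard facts about log-concave laws on the line [12, 15, 17]. They are closed under convolution. Their hazard rates are nondecreasing. If the mean is zero and the variance is one, the density is at most $\min\{1,Ce^{-c|y|}\}$.

We write $u(I):=\sum_{t\in I}u_t$. These facts give $\mathbb E|X(I)|^8\le C|I|^4$ and $\mathbb E\langle a,X\rangle^4\le C\|a\|^4$.

For a mean-zero variable $\xi$, put $\tau(y):=\mathbb E[\xi\mathbf 1\{\xi>y\}]\ge0$. By Fubini's theorem, $\mathbb E[\xi\phi(\xi)]=\int\phi'\tau$ for bounded Lipschitz $\phi$.

**Lemma A.1.** *Let $\xi$ have mean zero and a log-concave density $p_\xi$. Let $y$ be interior to its support and put $q:=\min\{\mathbb P(\xi\le y),\mathbb P(\xi>y)\}$. Then*
$$p_\xi(y)\tau(y)\ge\frac{q^2}4\log\frac3{4q}.$$

*Proof.* By reflection, assume $q=\mathbb P(\xi>y)$. Let $y_0$ be the lower quartile and $\xi'$ an independent copy of $\xi$. Then
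$$\tau(y)=\mathbb E[(\xi-\xi')\mathbf 1\{\xi>y\ge\xi'\}]\ge q(y-y_0)/4.$$
Integrating the hazard rate over $[y_0,y]$ gives $\log(3/(4q))\le(y-y_0)p_\xi(y)/q$. Combine the two inequalities. ∎

Call $f\in\mathcal F_d$ *smooth* if its gradient is bounded and continuous. The order is translation invariant, so mollification represents each $f\in\mathcal F_d$ as an almost everywhere limit of smooth members of $\mathcal F_d$.

**Lemma A.2.** *(a) For smooth $f\in\mathcal F_d$, the sequences $b_t:=\mathbb E\partial_tf(X)$ and $m_t:=\mathbb E[X_tf(X)]$ are nonnegative and nonincreasing, and $\|b\|+\|m\|\le C$.*

*(b) For $f\in\mathcal F_d$ and $v\in[0,\infty)^d$, let $\Delta:=\mathbb Ef(X+v)-\mathbb Ef(X-v)$. Then $\Delta\le C\|v\|$ and*
$$\Delta\le C\big(\|v\|\,[\mathbb Ef(X-v)]^{3/4}+\|v\|^4+\|v\|_\infty\big).$$

*Proof.* Nonnegativity, and the monotonicity of $b$, follow from (1). Let $X'$ be $X$ with coordinates $t$ and $t+1$ exchanged. Then
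$$2(m_t-m_{t+1})=\mathbb E[(X_t-X_{t+1})(f(X)-f(X'))]\ge0.$$
Hölder's inequality applied to $\|m\|^2=\mathbb E[f(X)\langle m,X\rangle]$ gives $\|m\|\le C[\mathbb Ef(X)]^{3/4}$.

Let $J$ be the interquartile interval of $p$. By Lemma A.1 and $p\le1$, we have $\tau\ge cp$ on $J$. Hence, for $s<t$,
$$m_s\ge c\,\mathbb E[\partial_sf(X)\mathbf 1\{X_s\in J\}]\ge c\,\mathbb E[\partial_tf(X)\mathbf 1\{X_s\in J\}].$$
With $N_t:=\#\{s<t:X_s\in J\}$, this gives $\mathbb E[N_t\partial_tf(X)]\le C\sum_{s<t}m_s$. The event $\{N_t<t/4\}$ does not involve $X_t$ and has probability at most $Ce^{-ct}$. Also, the integral of $\partial_tf$ against $p$ in coordinate $t$ is at most one. Splitting on this event,
$$b_t\le\frac Ct\sum_{s<t}m_s+Ce^{-ct}.$$
Hardy's inequality now proves (a), and also gives
$$\langle v,b\rangle\le C\|v\|[\mathbb Ef(X)]^{3/4}+C\|v\|_\infty.$$

For (b) we may assume that $f$ is smooth. Apply the last bound to $f(\cdot+sv)$ and integrate over $s\in[-1,1]$:
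$$\Delta\le C\|v\|[\mathbb Ef(X+v)]^{3/4}+C\|v\|_\infty.$$
This gives the first claim. For the second, substitute $\mathbb Ef(X+v)=\mathbb Ef(X-v)+\Delta$ and use $C\|v\|\Delta^{3/4}\le\frac34\Delta+\frac14C^4\|v\|^4$. ∎

A set $U$ is an *upper set* if $\mathbf 1_U\in\mathcal F_d$. For $\lambda\ge0$ let
$$M(\lambda):=\max_{U\text{ upper}}\sum_{i:x_i\in U}(\varepsilon_i-\lambda),\qquad W:=\mathbb E_\varepsilon M(0),$$
where $\mathbb E_\varepsilon$ denotes expectation given the design. Define $M^-$ in the same way from $(-x_i,-\varepsilon_i)$. Taking complements shows that $\mathbb E_\varepsilon M^-(0)=W$. By Jensen's inequality, deleting design points cannot increase $W$.

**Lemma A.3.** *We have $w\le CW$, and $\mathbb E_\varepsilon\|\hat\theta-\theta^*\|^2\le CW$ for every $f\in\mathcal F_d$. If $f$ is constant, then*
$$\frac{M(0)^2}{n}\le\|\hat\theta-\theta^*\|^2\le2\int_0^\infty\big(M(\lambda)+M^-(\lambda)\big)\,d\lambda.\tag{2}$$

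*Proof.* Fix a largest antichain. Take its points with positive error, together with all design points strictly above some point of the antichain. These are the design points of an upper set, and their errors have expected sum $w/\sqrt{2\pi}$. Thus $w\le CW$.

By Dilworth's theorem the design splits into $w$ chains. An upper set meets each chain in a terminal segment. Summing over the possible lengths $r$ of these segments, with $Z\sim N(0,1)$,
$$\int_1^\infty\mathbb E_\varepsilon M(\lambda)\,d\lambda\le w\sum_{r\ge1}\int_1^\infty\mathbb E(\sqrt rZ-r\lambda)_+\,d\lambda=\frac w2\sum_{r\ge1}\mathbb E(Z-\sqrt r)_+^2\le Cw.$$
Since $M$ is nonincreasing, $\mathbb E_\varepsilon\int_0^\infty M\le CW$. The same holds for $M^-$.

For a nonnegative order preserving vector $\theta$,
$$\langle\varepsilon,\theta\rangle-\tfrac12\|\theta\|^2=\int_0^\infty\sum_{i:\theta_i>\lambda}(\varepsilon_i-\lambda)\,d\lambda\le\int_0^\infty M.\tag{3}$$
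Put $\hat\delta:=\hat\theta-\theta^*$. The projection inequality $\|\hat\delta\|^2\le\langle\varepsilon,\hat\delta\rangle$ gives $\frac12\|\hat\delta\|^2\le\langle\varepsilon,\hat\delta\rangle-\frac12\|\hat\delta\|^2$.

Write $\hat\theta=\theta^0+\theta^+-\theta^-$, where $\theta^+:=(\hat\theta-1)_+$ and $\theta^-:=(-\hat\theta)_+$. The vector $\theta^0$ is order preserving with values in $[0,1]$, so $\langle\varepsilon,\theta^0\rangle\le M(0)$. Also $\|\hat\delta\|^2\ge\|\theta^+\|^2+\|\theta^-\|^2$. By (3) and its reflection,
$$\tfrac12\|\hat\delta\|^2\le M(0)-\langle\varepsilon,\theta^*\rangle+\int_0^\infty(M+M^-).$$
Taking expectations proves the risk bound.

For (2) we may take $f=0$. The upper bound follows in the same way from the positive and negative parts of $\hat\theta$. The lower bound holds because $\hat\theta$ is now the projection of $\varepsilon$ onto a cone, so that $\langle\varepsilon,\theta\rangle\le\|\hat\theta\|\|\theta\|$ for every order preserving $\theta$. ∎

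### A.2. A partition of the space of paths

**Lemma A.4.** *Let $1\le\kappa\le d$ be an integer and put $\Lambda:=\log(ed/\kappa)$. There are a Borel partition $B_0,\dots,B_N$ of $\mathbb R^d$ and a vector $v\in[0,\infty)^d$ with*
$$\log N\le C\kappa\Lambda,\qquad P(B_0)\le\frac C{\kappa\Lambda},\qquad\|v\|^2\le\frac{C\Lambda}\kappa,\qquad\|v\|_\infty\le\frac C\kappa,$$
*such that $u\precsim u'+v$ whenever $u,u'$ lie in the same $B_j$ with $j\ge1$.*

*Proof.* Set $u_t=0$ for $t>d$. We divide the positive integers into blocks $G$ and give each a mesh $\gamma_G$. Each $t\le\kappa$ is a block, with mesh $t/\kappa$. For $j\ge0$, the interval $(\kappa2^j,\kappa2^{j+1}]$ is cut into $\kappa$ blocks of length $2^j$, with mesh $2^{j/2}$. Keep the blocks meeting $\{1,\dots,d\}$. There are at most $C\kappa\Lambda$ of them, and their meshes are nondecreasing.

The *record* of $u$ consists of the following integers for each block $G$:

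- $Q_G:=\lfloor S_{\max G}(u)/\gamma_G\rfloor$;
- for each dyadic subinterval $I\subset G$ of length $2^{-r}|G|$, $r\ge1$, the number $K_I$ obtained by rounding $2^{r/8}u(I)/\gamma_G$ towards zero.

A proper terminal segment of $G$ is a disjoint union of dyadic subintervals of distinct lengths. So if $u$ and $u'$ have the same record, then for $t\in G$,
$$|S_t(u)-S_t(u')|\le\gamma_G\Big(1+2\sum_{r\ge1}2^{-r/8}\Big)\le C\min\{t/\kappa,\sqrt{t/\kappa}\}.$$
Let $v$ have the right side as its partial sums. Then $0\le v_t\le C\min\{1/\kappa,(\kappa t)^{-1/2}\}$, which gives the bounds on $v$.

It remains to count typical records. With $G'$ the preceding block, put $K_G:=Q_G-\lfloor Q_{G'}\gamma_{G'}/\gamma_G\rfloor$; for the first block put $K_G:=Q_G$. The integers $K_G,K_I$ determine the record, and $|K_G|\le|u(G)|/\gamma_G+2$. Give $K_G$ the weight $\omega_G:=\gamma_G/\sqrt{|G|}\le1$ and $K_I$ the weight $\omega_I:=r$. The *cost* of a record is the weighted sum of the absolute values of these integers.

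The cost of the record of $X$ is at most $\sum_G\zeta_G$, where the variables
$$\zeta_G:=2+\frac{|X(G)|}{\sqrt{|G|}}+\sum_{I\subset G}\omega_I|K_I|$$
are independent. Since $|K_I|\le|2^{r/8}X(I)/\gamma_G|^4$, we have $(\mathbb EK_I^2)^{1/2}\le C2^{-3r/2}$. There are $2^r$ intervals of depth $r$, so $\mathbb E\zeta_G^2\le C$. By Chebyshev's inequality, the cost exceeds $C_1\kappa\Lambda$ with probability at most $C/(\kappa\Lambda)$, for a suitable constant $C_1$.

Let $B_0$ be the set where the cost exceeds $C_1\kappa\Lambda$, and partition its complement by record. Since $\sum_{z\in\mathbb Z}e^{-\omega|z|}=1+2/(e^\omega-1)$,
$$\log N\le C_1\kappa\Lambda+\sum_{t\le\kappa}\log\Big(1+\frac{2\kappa}t\Big)+C\kappa\Lambda\Big(1+\sum_{r\ge1}\frac{2^r}{e^r-1}\Big)\le C\kappa\Lambda.\qquad∎$$

### A.3. Upper bounds when $d\ge\log n$

We prove that
$$\mathbb EW\le Cn\rho\qquad\text{and}\qquad\int_0^\infty\mathbb EM(\lambda)\,d\lambda\le Cn\rho^2.\tag{4}$$
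Let $\eta:=L/\sqrt k$ and $\psi(\lambda):=\mathbb E(\varepsilon_1-\lambda)_+$, and let $a\in(0,1)$ be a small constant. Here $\rho\asymp\min\{1,\eta\}$. We always have $\mathbb EM(\lambda)\le n\psi(\lambda)$, which proves (4) if $\eta>a$.

Suppose $\eta\le a$, and apply Lemma A.4 with $\kappa:=\lfloor ak/L\rfloor\ge1$. Then $L\le\Lambda\le L(2+\log(2/a))$, so we can fix $a$ such that $N\le\sqrt n$. With this choice,
$$\|v\|\le C\eta,\qquad\|v\|_\infty+P(B_0)\le C\eta^2.$$

For an upper set $U$, let $U^\circ$ be the union of the cells $B_j$, $j\ge1$, contained in $U$. Let $D$ be the union of $B_0$ and the cells meeting both $U$ and $U^c$. If $u\in D\setminus B_0$, then $u+v\in U$ and $u-v\notin U$. Moreover, $u-v\in U$ implies $u\in U^\circ\cup B_0$. Lemma A.2(b) therefore yields
$$P(D)\le C\eta P(U^\circ)^{3/4}+C\eta^2.$$
Since $U^\circ\subset U\subset U^\circ\cup D$,
$$\sum_{i:x_i\in U}(\varepsilon_i-\lambda)\le\sum_{i=1}^n\big[(\varepsilon_i-\lambda)\mathbf 1_{U^\circ}(x_i)+(\varepsilon_i-\lambda)_+\mathbf 1_D(x_i)\big].$$
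There are at most $3^N$ pairs $(U^\circ,D)$. For each pair the summands are i.i.d., have mean $\psi(\lambda)P(D)-\lambda P(U^\circ)$, and are bounded in absolute value by $|\varepsilon_i|+\lambda$. The sub-Gaussian maximal inequality gives
$$\mathbb EM(\lambda)\le n\sup_{0\le q\le1}(C\eta q^{3/4}-\lambda q)+Cn\eta^2\psi(\lambda)+C(1+\lambda)n^{3/4}.$$
The supremum is at most $C\min\{\eta,\eta^4/\lambda^3\}$, whose integral is at most $C\eta^2$. Note also that $\eta^2\ge1/k\ge cn^{-1/4}\log n$.

Taking $\lambda=0$ proves the first part of (4). For the second, integrate the last display up to $2\sqrt{\log n}$ and use $\mathbb EM\le n\psi$ beyond that point. ∎

### A.4. Upper bound when $3\le d<\log n$

We show that $\mathbb EW\le Cn\rho$ here too. The argument is the classical chaining for lower layers [5], with Lemma A.2 used at the finest scale.

Work in the coordinates $z_t:=dS_t(u)/t$, in which the order is coordinate-wise. For a half-open unit lattice cube $A$, let $\pi_A$ be the supremum over $A$ of the design density in these coordinates. In the original coordinates, $A$ has $\ell_1$-diameter at most $2d$ and volume $d!/d^d\in[e^{-d},1]$. Hence
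$$\sum_A\sqrt{\pi_A}\le C^d\int_{\mathbb R^d} e^{-c\|u\|_1}\,du\le C^d.\tag{5}$$

For an upper set $U$ and $j\ge0$, let $U_j$ be the union of the half-open dyadic cubes of side $2^{-j}$ contained in $U$. Let $D_j$ be the union of those meeting both $U$ and $U^c$. Put $U_{-1}:=\emptyset$. We need three facts.

1. $P(D_j)\le C2^{-j}d^{-1/2}$. This is Lemma A.2(b) with $v=2^{-j}d^{-1}(1,\dots,1)$, applied as in Section A.3.
2. $P(D_j\cap A)\le d2^{-j}\pi_A$. The grid in $A$ has at most $d2^{j(d-1)}$ diagonals in direction $(1,\dots,1)$, and each contains at most one cube of $D_j$.
3. The pair $(U_j\cap A,D_j\cap A)$ takes at most $\exp(3\cdot2^{j(d-1)})$ values. Indeed, $U_j$ and $U_j\cup D_j$ are upper sets of the grid. Counting staircases in planar slices shows that $\{1,\dots,r\}^d$ has at most $4^{r^{d-1}}$ upper sets.

Write $\varepsilon[B]:=\sum_{x_i\in B}\varepsilon_i$ and $|\varepsilon|[B]:=\sum_{x_i\in B}|\varepsilon_i|$. For a fixed set $B$ and $0<s\le1$,
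$$\mathbb Ee^{s\varepsilon[B]}\le e^{s^2nP(B)},\qquad\mathbb Ee^{|\varepsilon|[B]}\le e^{2nP(B)}.\tag{6}$$

Fix an integer $J\ge0$ and put $T_A:=\sqrt{n\pi_A}\,2^{J(d-2)/2}$. A cube with $n\pi_A<1$ contributes at most $n\pi_A\le T_A$ to $\mathbb EW$. For any other cube, let $J_A$ be the largest $j\le J$ with $2^{jd}\le n\pi_A$. Then
$$\varepsilon[U\cap A]\le\sum_{j=0}^{J_A}\varepsilon[(U_j\setminus U_{j-1})\cap A]+|\varepsilon|[D_{J_A}\cap A].$$
The $j$th set in the sum has probability at most $2d2^{-j}\pi_A$, because for $j\ge1$ it lies in $D_{j-1}\cap A$. Use fact 3 and (6) with $s=(2^{jd}/(n\pi_A))^{1/2}$. The expected maximum over $U$ of the $j$th term is then at most $Cd\sqrt{n\pi_A}\,2^{j(d-2)/2}$. Since $d\ge3$, these bounds sum to at most $CdT_A$. Similarly,
$$\mathbb E\max_U\big\{|\varepsilon|[D_{J_A}\cap A]-2nP(D_{J_A}\cap A)\big\}\le3\cdot2^{J_A(d-1)}\le3T_A.$$

If $J_A<J$, then $n\pi_A<2^{(J_A+1)d}$, and fact 2 gives $nP(D_{J_A}\cap A)\le2dT_A$. Over the cubes with $J_A=J$, the probabilities $P(D_J\cap A)$ sum to at most $P(D_J)$. By fact 1 and (5), there is a constant $C_0\ge1$ with
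$$\mathbb EW\le n2^{-J}\Big(Cd^{-1/2}+C_0^d\sqrt{2^{Jd}/n}\Big).$$

If $n^{1/d}\ge4C_0^2$, take the largest $J$ with $2^J\le n^{1/d}/(4C_0^2)$. The second term in parentheses is then at most $2^{-d}$, so $\mathbb EW\le Cn\rho$. Otherwise $\rho\asymp(\log n)^{-1/2}$. Appending predictors removes comparabilities and so can only increase $W$. The claim then follows from (4) in dimension $\lceil\log n\rceil$. ∎

### A.5. Proofs of Theorems 2.1 and 2.2

The upper bounds follow from Lemma A.3 and Sections A.3 and A.4. Here (4) also applies to $M^-$, since $-X$ satisfies our assumptions. We turn to the lower bounds.

*Sampling the path.* Put $a:=(L-1)/k$. For $j\le k$, let $n_j:=\lfloor e^{a(j-1)}\rfloor$ and $t_j:=n_1+\dots+n_j$, with $t_0:=0$. Then $t_k\le ke^{L-1}=d$. Define the order preserving functions
$$V_j(u):=\frac{S_{t_j}(u)}{\sqrt{n_j}},\qquad\ell(u):=\sum_{j=1}^kV_j(u).$$
The variables $\xi_i:=(S_{t_i}(X)-S_{t_{i-1}}(X))/\sqrt{n_i}$ are independent, standardized and log-concave, and
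$$V_j(X)=\sum_{i\le j}\sqrt{n_i/n_j}\,\xi_i.$$
This linear map is triangular with unit diagonal. Hence $(V_j(X))_{j\le k}$ has a density bounded by one.

The coefficient of $\xi_i$ in $\ell(X)$ lies between $1$ and $\sqrt2\sum_{r=0}^{k-1}e^{-ar/2}\le C(1+k/L)$. The standard deviation $\sigma$ of $\ell(X)$ therefore satisfies
$$\sqrt k\le\sigma\le C\sqrt k\,(1+k/L).\tag{7}$$

*A large antichain.* Let $h:=k(4n)^{-1/k}/e$. By Chebyshev's inequality and the pigeonhole principle, some interval $J$ of length $h$ satisfies
$$\mathbb P(\ell(X)\in J)\ge c\min\{1,h/\sigma\}\ge c\rho.$$
For the last inequality when $L>k$, note that then $k=\lceil\log n\rceil$ and $h/\sigma\ge c$.

Call $x_i$ *isolated* if it lies in the slab $\{\ell\in J\}$ and is comparable to no other design point in the slab. If $u\precsim u'$ both lie in the slab, the differences $V_j(u')-V_j(u)$ are nonnegative and sum to at most $h$. So, for fixed $u$ in the slab, the points of the slab above $u$ have probability at most
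$$h^k/k!\le(eh/k)^k=1/(4n).$$
The same holds for the points below $u$. A design point in the slab is thus isolated with conditional probability at least $1/2$, and the expected number of isolated points is at least $cn\rho$.

Isolated points form an antichain, so
$$cn\rho\le\mathbb Ew\le C\,\mathbb EW.$$
With the upper bounds on $\mathbb EW$, this proves $\mathbb Ew\asymp n\rho$ for $d\ge3$. With (2) and Jensen's inequality, it proves the lower bound in Theorem 2.2.

*A least favorable function.* Let $f$ equal $0$, $1/2$ or $1$ according as $\ell$ lies below, in or above $J$. For isolated $x_i$, let $\delta_i$ be $\varepsilon_i$ clipped to $[-1/2,1/2]$, and let $\delta_i:=0$ otherwise. Then $\theta^*+\delta$ is order preserving. With $\hat\delta:=\hat\theta-\theta^*$, optimality of the LSE gives
$$\langle\varepsilon,\hat\delta\rangle\ge\langle\varepsilon,\delta\rangle-\tfrac12\|\delta\|^2\ge\tfrac12\|\delta\|^2.$$
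Hence $\mathbb E\langle\varepsilon,\hat\delta\rangle\ge cn\rho$.

On each of the three level sets of $f$, the vector $\hat\delta$ is order preserving. Let $\Pi\varepsilon$ be obtained by fitting the LSE to the errors separately on these three sets. Then $\langle\varepsilon,\hat\delta\rangle\le\|\Pi\varepsilon\|\|\hat\delta\|$. Lemma A.3, applied on each set with zero signal, gives $\mathbb E\|\Pi\varepsilon\|^2\le C\,\mathbb EW\le Cn\rho$. By the Cauchy–Schwarz inequality, $\mathbb E\|\hat\delta\|^2\ge cn\rho$. ∎

### A.6. Proof of Theorem 3.1: lower bound

Keep $V_j$ and $\sigma$ from Section A.5, and now let $h:=n^{-1/k}$. For $s\in[0,1]^k$ put $q_j(u):=\lfloor V_j(u)/h+s_j\rfloor$. Each cell on which $(q_1,\dots,q_k)$ is constant has probability at most $h^k=1/n$.

If $s$ is uniform, then given $X$ the $q_j(X)$ are independent, with means $V_j(X)/h$ and variances at most $1/4$. We can therefore fix $s$ so that
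$$\mathbb E\Big(\sum_jq_j(X)\Big)^2\le\frac{\sigma^2}{h^2}+\frac k4\le\frac{2\sigma^2}{h^2}.$$
In the range of the theorem, $L\le2k$ and $h\ge1/e$. By Chebyshev's inequality and (7), some integer $z$ satisfies
$$\mathbb P\Big(\sum_jq_j(X)=z\Big)\ge\frac{ch}\sigma\ge\frac{cL}{k^{3/2}}.$$

Define a random function $f$ to be $0$ where $\sum_j q_j<z$ and $1$ where $\sum_j q_j>z$. On the cells with $\sum_j q_j=z$, let its values be independent fair bits. Comparable points with $\sum_j q_j=z$ lie in the same cell, so $f\in\mathcal F_d$.

Given that $x_i$ falls in one of these cells, it is alone there with probability at least $(1-1/n)^{n-1}\ge1/e$. In that case only $y_i$ carries information on the bit $f(x_i)$, and the Bayes mean squared error for this bit is a positive constant. The Bayes risk is thus at least $cL/k^{3/2}$. ∎

### A.7. Proof of Theorem 3.1: upper bound

We may assume that $d$ is a power of two. Otherwise append fewer than $d$ simulated predictors, which changes $L$ by at most $\log2$. Averaging the resulting estimator over the simulation cannot increase its risk.

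We construct a linear space $\mathcal V\subset L^2(P)$ with
$$\dim\mathcal V\le\sqrt n,\qquad\sup_{f\in\mathcal F_d}\ \inf_{g\in\mathcal V}\|f-g\|_{L^2(P)}^2\le CL/k^{3/2}.$$
This suffices, since least squares on $\mathcal V$ has risk at most $\inf_{g\in\mathcal V}\|f-g\|^2_{L^2(P)}+\dim\mathcal V/n$. By mollification, we need only approximate smooth $f$.

*Step 1: Gaussian coordinates.* Divide $\{1,\dots,d\}$ into the blocks $\{1\},\{2\},\{3,4\},\{5,\dots,8\},\dots$. We generate $X$ from $d$ independent standard normal variables $Z_\nu$, using increasing quantile transformations.

One *root* variable generates each block sum $X(G)$. Then, for every dyadic interval $I\subset G$ with left and right halves $I',I''$, one *split* variable generates $X(I')$ from its conditional law given $X(I)$. The vector $Z$ is in turn a function of $X$. A split variable has depth $j$ if $|I|=2^{-j}|G|$, and a root variable has depth zero. Thus $G$ has at most $2^{j+1}$ variables of depth $j$, and has none unless $2^j\le|G|$.

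Let $p_{I'}$ be the density of $X(I')$. Given $X(I)=s$, the density of $X(I')$ is proportional to $p_{I'}(y)p_{I'}(s-y)$. It is log-concave and symmetric about $s/2$. By log-concavity it also has monotone likelihood ratio in $s$. Its quantile transformation $Q(s,z)$ is therefore nondecreasing in $s$, and so is $s-Q(s,z)=Q(s,-z)$.

By induction, with the split variables of $I$ and its subintervals fixed, every coordinate in $I$ is a nondecreasing function of $X(I)$.

*Step 2: influences.* Put $a_\nu:=\mathbb E[Z_\nu f(X)]$ and $\beta:=b+m$, with $b,m$ as in Lemma A.2. Let $Z_\nu$ be the split variable of $I$, and condition on all the other variables. Then $\xi:=X(I')-X(I)/2$ is centered and log-concave, and $f(X)=\phi(\xi)$ for some function $\phi$.

Raising $\xi$ by $\delta>0$ raises the coordinates in $I'$ by a total of $\delta$ and lowers those in $I''$ by the same total. The new point $\tilde X$ satisfies
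$$X\precsim\tilde X\precsim X+\delta(e_{\min I}-e_{\max I}),$$
where $e_t$ are the coordinate vectors. So $\phi$ is nondecreasing and Lipschitz, and $\phi'(\xi)\le\partial_{\min I}f(X)-\partial_{\max I}f(X)$ almost surely. Unconditionally, this and the monotonicity of $m$ give
$$\mathbb E\phi'(\xi)\le b_{\min I}-b_{\max I},\qquad\mathbb E[\xi\phi(\xi)]=\tfrac12\big(m(I')-m(I'')\big)\le|I|(m_{\min I}-m_{\max I}).$$

Return to the conditional law. Let $\varphi$ be the standard normal density, and let $z(y)$ be the value of $Z_\nu$ at which $\xi=y$. With $q$ as in Lemma A.1, the usual Gaussian tail bounds give $\varphi(z(y))^2\le Cq^2\log(3/(4q))$. By that lemma,
$$\varphi(z(y))\le C\sqrt{p_\xi(y)\tau(y)}\le C\big(|I|^{1/2}p_\xi(y)+|I|^{-1/2}\tau(y)\big).$$
Integrated against $\phi'(y)\,dy$, the functions $\varphi(z(y))$, $p_\xi(y)$ and $\tau(y)$ give the conditional expectations of $Z_\nu\phi(\xi)$, $\phi'(\xi)$ and $\xi\phi(\xi)$. Hence
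$$0\le a_\nu\le C\sqrt{|I|}\,(\beta_{\min I}-\beta_{\max I}).$$

For the root variable of $G$, argue in the same way with $\xi=X(G)$ and $X\precsim\tilde X\precsim X+\delta e_{\min G}$. This gives $0\le a_\nu\le CA_G$, where $A_G:=\sqrt{|G|}\,\beta_{\min G}$.

Since $\beta$ is nonnegative and nonincreasing, the bounds at a given depth telescope:
$$\sum_{\nu\text{ of depth }j\text{ in }G}a_\nu\le C2^{-j/2}A_G,\qquad\sum_GA_G^2\le3\|\beta\|^2\le C.\tag{8}$$
The second inequality holds because each block after the first is at most twice as long as its predecessor.

*Step 3: Hermite tails.* Let $g:\mathbb R\to[0,1]$ be nondecreasing, with coefficients $\hat g_i$ in the orthonormal Hermite basis. We use the rotation argument of Pisier [16]. For independent standard normal $\zeta,\zeta'$, the variable $\zeta_s:=\zeta\cos s+\zeta'\sin s$ is independent of its derivative in $s$. So for smooth $g$, and then by approximation for all $g$,
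$$2\sum_i(1-\cos^is)\hat g_i^2=\mathbb E(g(\zeta_s)-g(\zeta))^2\le\mathbb E|g(\zeta_s)-g(\zeta)|\le s\,\mathbb E[\zeta g(\zeta)].$$
Taking $s=r^{-1/2}$ gives $\sum_{i\ge r}\hat g_i^2\le Cr^{-1/2}\mathbb E[\zeta g(\zeta)]$ for $r\ge1$.

Expand $f(X)=\sum_\alpha\hat f_\alpha H_\alpha(Z)$ in the product Hermite basis. By Step 2, $f(X)$ is nondecreasing in each $Z_\nu$. Applying the last bound conditionally on the other variables gives
$$\sum_{\alpha:\alpha_\nu\ge r}\hat f_\alpha^2\le Ca_\nu\max\{r,1\}^{-1/2}\qquad(r>0).\tag{9}$$

*Step 4: the space $\mathcal V$.* Let $\kappa:=c_0k/L$, where $c_0\in(0,1)$ is a small constant. For a variable of depth $j$ put $r_\nu:=(\kappa/2^j)^2$. Let $\mathcal V$ be spanned by the functions $H_\alpha(Z)$ with
$$\Gamma(\alpha):=\sum_\nu\log\max\{1,\alpha_\nu/r_\nu\}\le\tfrac18\log n.$$
Write $\chi_G:=\min\{1,\sqrt{|G|/\kappa}\}$. The block lengths grow geometrically, so
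$$\sum_G\chi_G\le C\log(e+d/\kappa)\le CL\log(e/c_0).$$

We first bound the dimension, using $\dim\mathcal V\le n^{1/4}\sum_\alpha e^{-2\Gamma(\alpha)}$. Since $\sum_{i\ge1}\min\{1,r^2/i^2\}\le2r$, this is at most $n^{1/4}\prod_\nu(1+2r_\nu)$. With $y_j:=2^j/\kappa$,
$$\sum_\nu\log(1+2r_\nu)\le C\kappa\sum_G\sum_{j:2^j\le|G|}\min\{y_j^{1/2},y_j^{-1}\}\le C\kappa\sum_G\chi_G\le Cc_0k\log(e/c_0).$$
Fix $c_0$ so that the right side is at most $\frac14\log n$. Then $\dim\mathcal V\le\sqrt n$.

Finally we bound the approximation error. For a variable of depth $j$, integrating (9) against $dr/r$ over $(r_\nu,\infty)$ gives
$$\sum_\alpha\hat f_\alpha^2\log\max\{1,\alpha_\nu/r_\nu\}\le Ca_\nu\min\{y_j,y_j^{1/4}\}.$$
Sum over $\nu$, using (8) and $2^{-j/2}=(\kappa y_j)^{-1/2}$:
$$\sum_\alpha\Gamma(\alpha)\hat f_\alpha^2\le\frac C{\sqrt\kappa}\sum_GA_G\sum_{j:2^j\le|G|}\min\{y_j^{1/2},y_j^{-1/4}\}\le\frac C{\sqrt\kappa}\sum_GA_G\chi_G\le\frac{CL}{\sqrt k}.$$
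The last step uses the Cauchy–Schwarz inequality and $\chi_G^2\le\chi_G$. Every omitted index has $\Gamma(\alpha)>\frac18\log n$, so the omitted squared coefficients sum to at most $CL/k^{3/2}$. ∎
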